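# The Cost of Zones in Learning Mealy Machines with Timers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of learning a Mealy machine with timers (MMT) depends on the machine itself, rather than on its canonical form. Consider machines with $n$ states, at most $r$ active timers, and $\kappa\ge3$ distinct timer values bounded by $C$. We prove three results, for fixed $r$ and sufficiently large $n$ and $C$. (i) For $r\ge2$, the canonical form has $\Theta(n\kappa C^{r(r-1)})$ states in the worst case. (ii) Eliminating timers that can no longer expire has the same worst-case cost. (iii) For $r\ge9$, every learner whose hypotheses are MMTs must, on some target with $O(\log^4C)$ states, ask $C^{\Omega(\log C)}$ queries or submit a hypothesis with $C^{(r-6)(r-8)-o(1)}$ states. The last result needs no complexity assumption and does not require canonical hypotheses. Learning with explicitly written MMT hypotheses therefore takes time at least $C^{r^2-O(r)}$, although the region automaton has only $O(nC^r)$ states.

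## 1 Introduction

In Angluin's framework for active automata learning [2], a learner identifies a state machine by running experiments and submitting hypotheses to a teacher. Jonsson and Vaandrager [9] extended this framework to *Mealy machines with timers (MMTs)*, in order to capture the timeouts of network protocols. They showed that the timed semantics of an MMT can be replaced by an untimed one, defined a Nerode congruence for it, and gave an algorithm that learns the resulting canonical MMT. For a fixed number of timers, their query bound is polynomial in the size of this canonical form.

The canonical form may be larger than the teacher's machine, because its states must determine which timers can expire next. A second cost lies in their assumption that machines are *timer live*: every running timer must be able to expire. Both requirements can be met by adding *zones*, that is, systems of bounds on differences of timers, to the states. A zone on $r$ timers with values up to $C$ is described by about $r^2$ numbers. The region automaton of an $n$-state machine, in contrast, has at most $n\,r!\,2^r(C+1)^r$ states [5]. One may therefore hope that few zones actually occur, or that a learner with non-canonical hypotheses can avoid them.

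In this paper, we show that both hopes fail in the worst case. Our contributions, for fixed $r$ and sufficiently large $n$ and $C$, are as follows:

- For $r\ge2$ and $\kappa\ge3$ distinct timer values, the largest canonical form has $\Theta(n\kappa C^{r(r-1)})$ states (Theorem 4.4). Machines of constant size thus reach $\Theta(C^2)$ with two timers and $\Theta(C^6)$ with three.
- In the same range, $\Theta(n\kappa C^{r(r-1)})$ states are sufficient, and sometimes necessary, to make an MMT timer live (Theorem 4.4).
- For $r\ge9$, a learner that uses MMT hypotheses and a number of queries polynomial in $n$ and $C$ must sometimes submit a hypothesis with $C^{(r-6)(r-8)-o(1)}$ states (Theorem 6.4 and Corollary 6.5). The targets are timer live, never rename timers, and have $O(\log^4C)$ states. The learner may be randomized and computationally unbounded.

The third result is the main one. The hypotheses of [9] are no larger than the canonical form, so they have $O(nC^{r^2-r+1})$ states. No learner of the above kind can improve the leading term of this exponent.

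The idea is to let timers enforce a promise. Each of many rounds writes a table of about $r^2$ numbers into the zone and then asks a question about one entry. The promise is that all questions have the same answer. A small target finds this answer by sampling one secret bit per round, and errs too rarely for the learner to notice. A fixed hypothesis can be misled in every round, unless it is large enough to store a table.

Section 2 recalls MMTs and their teacher. Section 3 counts zones, and Section 4 shows that the count is tight. Section 5 explains how timers execute simple programs, and Section 6 uses this to prove the lower bound for learning. Section 7 lists remaining questions.

**Related Work** Regions and difference bounds go back to [1, 6]. Finiteness of the set of zones of an MMT is stated in [9, Lemma 4.2], without a bound. Bruyère et al. [4] learn a variant of MMTs that allows zero delays. For a fixed number of timers, their algorithm is polynomial in the size of a machine all of whose runs are feasible, and they obtain such a machine by a zone construction. With one timer, learning reduces to learning ordinary Mealy machines [13]. Timed automata, whose guards can inspect clocks, can be learned with hypotheses that have at most one location per state of the region automaton [12]. Lower bounds for untimed machines are studied in [10]. We know of no earlier lower bound for MMTs with an exponent quadratic in $r$.

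Our teacher answers according to a behavior that almost all targets share on each query, but that no small hypothesis represents. This principle comes from approximate fingerprints [3] and certificates [8]. Our rounds are variants of the index problem of communication complexity [11]. Storing data in differences of clocks or timers is known from hardness proofs for reachability [5, 7].

## 2 Mealy machines with timers

### 2.1 Definition and timed semantics

We use the model of [9], including its two restrictions on updates.

**Definition 2.1.** An *MMT* has finite sets of inputs, outputs and states, and an initial state. Each state $q$ has a finite set $\mathcal X(q)$ of timer names, which is empty for the initial state. From $q$ there is exactly one transition for each input and for each timeout $to[x]$ with $x\in\mathcal X(q)$. A transition has an output, a target $q'$, and an injective update $\rho:\mathcal X(q')\to\mathcal X(q)\cup\mathbb N^{>0}$ that maps at most one name to a number. On $to[x]$, the name $x$ is not in the range of $\rho$.

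If $\rho(y)=c$, the transition *starts* a new timer with value $c$ and name $y$. If $\rho(y)=x$, the timer named $x$ keeps running under the name $y$. All other timers stop. An MMT is *renaming-free* if running timers keep their names. It *has $r$ timers* if $|\mathcal X(q)|\le r$ for all $q$.

A *run* is a path from the initial state. Its transitions are called *events* and are numbered $1,\dots,k$. Given real times $t_1<\dots<t_k$, a timer started by event $l$ with value $c$ has *deadline* $t_l+c$. The times form a *schedule* if, for each event $j$ and each timer running just before it, $t_j$ is at most the deadline, with equality if $j$ is the timeout of that timer. The schedule is *strict* if equality holds in no other case. A run is *feasible* if it has a schedule.

A schedule with $t_1>0$ produces a *timed word*, which lists the time, input and output of each event. All timeouts appear as the same symbol $to$. Two MMTs are *timed equivalent* if they have the same timed words.

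A timer running after a feasible run is *live* if it expires in some feasible extension, and a *ghost* otherwise. An MMT is *timer live* if ghosts never occur. We write $\mathit{live}(\mathcal M)$ for the least number of states of a timer live MMT that is timed equivalent to $\mathcal M$.

### 2.2 Untimed semantics

Link each timeout of a run to the event that started its timer. This partitions the events into chains, called *blocks*, each beginning with an input. A schedule is *transparent* if events of different blocks have times with different fractional parts. The *trace* of a feasible run lists, for each event, its output and either its input or the starting event and value of the expiring timer. A trace determines its run. Traces are the lean behaviors of [9], and the next two lemmas are versions of results in [9, Section 3.3].

**Lemma 2.2.** *Let $t$ be a schedule, and let $\mathit{last}(j)$ be the last event in the block of $j$. For all sufficiently small $\varepsilon>0$, the times $t_j-\varepsilon\cdot\mathit{last}(j)$ form a strict and transparent schedule.*

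*Proof.* The order of events and the differences within blocks are preserved. Consider a timer started by $l$ and running before an event $j$ that is not its timeout. If it expires later in the run, its deadline is after event $j$. Otherwise $\mathit{last}(l)=l<j\le\mathit{last}(j)$, so $t_j-t_l$ strictly decreases. Different blocks move by different multiples of $\varepsilon$, which gives transparency. □

In particular, every input extends every feasible run. An input that neither starts nor stops a timer puts no constraint on the other times of a strict schedule.

**Lemma 2.3.** *Let $w$ be produced by a transparent schedule of a run $\gamma$. Every run of any MMT that produces $w$ has the same trace as $\gamma$. Hence timed equivalent MMTs have the same traces.*

*Proof.* Timer values are integers, so each timeout is caused by an earlier event in the same block $j_1<j_2<\cdots$ of $\gamma$. No event causes two timeouts. Thus $j_2$ is caused by $j_1$, then $j_3$ by $j_2$, and so on. The times determine the values. □

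The *future* of a trace $\tau$ is the set of its continuations to traces. In a continuation, a timer started during $\tau$ is recorded only by its starting event. A newer timer is recorded by its value and by the position of its start within the continuation. Two traces are *Nerode equivalent* if a bijection between their live timers turns one future into the other [9, Definition 5.2]. We write $\mathit{index}(\mathcal M)$ for the number of classes. The canonical form has one state per class.

### 2.3 The timed teacher

A *membership query* prescribes inputs, their times, and a final time. The teacher returns a timed word of the target that follows this prescription and is maximal among such words. An *equivalence query* submits an MMT. The teacher answers *yes* if it is timed equivalent to the target, and otherwise returns a timed word of exactly one of the two machines. The learner must continue until it receives *yes*.

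Hypotheses may have any number of timers, may rename them, and need not be timer live. An untimed learner together with the adapter of [9] is a special case of a learner for this teacher.

## 3 Counting zones

Let $\gamma$ be a feasible run with $k$ events that ends in $q$. Its *zone* $Z(\gamma)$ consists of the pairs $(e,t)$ such that $e\in\mathbb R^{\mathcal X(q)}$ is the vector of deadlines under some strict schedule of $\gamma$, and $t_k<t<e_x$ for all $x$. For the empty run, $t$ is arbitrary. We call $(q,Z(\gamma))$ the *symbolic state* of $\gamma$. Throughout, $C$ bounds the timer values.

**Lemma 3.1.** *(a) A zone is nonempty and open. It is determined by the suprema of the differences of its coordinates, which are integers in $[-C,C]$. (b) The symbolic state of a run determines which transitions extend it feasibly, and the symbolic states they lead to.*

*Proof.* (a) Nonemptiness follows from Lemma 2.2. Take one variable for $t$ and one for the time of each block. All conditions are strict inequalities $\xi-\xi'<c$ with $c$ an integer. Running timers were started in different blocks, so the zone is a projection of the solution set, up to integer translations of coordinates. Fourier–Motzkin elimination preserves the form of the inequalities. Eliminating all but two coordinates shows that the suprema are integers, and $0<e_x-t<C$ bounds them.

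(b) In the strict schedules of an extension by an input, the pair of old deadlines and new event time ranges over $Z(\gamma)$. For $to[x]$, it ranges over the pairs $(e,e_x)$ such that $e$ occurs in $Z(\gamma)$ and $e_x<e_y$ for all $y\ne x$. This pair and the update determine the new deadlines. □

**Lemma 3.2.** *An MMT with $n$ states, $r\ge1$ timers and $\kappa\ge1$ distinct timer values has at most $rn\kappa(2C+1)^{r(r-1)}$ symbolic states.*

*Proof.* Fix $q$. If $|\mathcal X(q)|<r$, its zones have at most $r$ coordinates, and Lemma 3.1(a) applies.

Suppose $|\mathcal X(q)|=r$. Consider the last event of the run that starts a timer. Let $c$ be the value of this timer and $x$ its name in $q$. Afterwards the number of timers cannot grow, and it ends at its maximum. So all later events are inputs that stop no timer. Hence the zone is
$$\{(e,t): e\in E,\ e_x-c<t<\min\nolimits_y e_y\},$$
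where $E$ is its projection on the deadlines. There are at most $r$ choices for $x$ and $\kappa$ for $c$. As in Lemma 3.1(a), there are at most $(2C+1)^{r(r-1)}$ for $E$. □

**Theorem 3.3.** *For $\mathcal M$ as in Lemma 3.2, both $\mathit{index}(\mathcal M)$ and $\mathit{live}(\mathcal M)$ are at most $rn\kappa(2C+1)^{r(r-1)}+1$.*

*Proof.* By Lemma 3.1(b), runs with the same symbolic state have the same feasible continuations. Their traces are therefore Nerode equivalent, with the bijection given by timer names. This bounds the index.

Define an MMT $\mathcal N$ whose states are the symbolic states and a sink without timers. A symbolic state keeps only the names of its live timers. Feasible transitions of $\mathcal M$ are copied, with updates restricted to these names. This is well defined, because an old timer that is live after a transition was live before it. The remaining timeouts lead to the sink. Each feasible run of $\mathcal M$ has a copy in $\mathcal N$, and its schedules are schedules of the copy.

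We show conversely, by induction on $k$, that a run $\gamma'$ of $\mathcal N$ with a schedule $t_1,\dots,t_k$ copies a run of $\mathcal M$ with that schedule. The first $k-1$ events copy a run $\delta$. Suppose some timer running in $\mathcal M$ after $\delta$ has a deadline before $t_k$. Perturb the schedule of $\gamma'$ as in Lemma 2.2, preserving this inequality. By induction, the first $k-1$ new times still schedule $\delta$.

All timers running after $\delta$ now have deadlines strictly after $t_{k-1}$. For those kept by $\mathcal N$, the deadline is at least $t_k$. Any other timer was started by an event $l$ with $\mathit{last}(l)=l$ in $\gamma'$. Then either $l=k-1$, or the perturbation strictly decreased $t_{k-1}-t_l$.

So a timer with the earliest deadline can expire directly after $\delta$. It is live, and thus kept by $\mathcal N$. But its deadline is before $t_k$, a contradiction. Hence no deadline precedes $t_k$, and $\mathcal M$ can perform event $k$ at that time.

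It follows that $\mathcal N$ is timed equivalent to $\mathcal M$. Every timer it keeps expires in the copy of some extension, so it is timer live. □

## 4 Canonical forms and ghost timers

### 4.1 A machine with many futures

Let $r\ge2$, $C\ge5r$ and $3\le\kappa\le C$. Put $L=\lfloor C/(5r)\rfloor$ and $P=5rL$. Choose a set $K\subseteq\{1,\dots,C\}$ of $\kappa$ values that contains $1$, $4L$ and $P$.

We define a renaming-free machine $\mathcal U$ with $r+3$ states. Its first $r$ inputs start $x_1,\dots,x_r$ with value $P$. A timeout during this loading phase restarts its timer with value $P$. Then $\mathcal U$ enters mode $P$, one of three *modes* $c\in\{1,4L,P\}$, which behave as follows:

- $to[x_a]$ outputs $a$ and restarts $x_a$ with value $c$;
- an input $\mathit{mode}_{c'}$ switches to mode $c'$;
- an input $\mathit{set}_{a,c'}$, with $c'\in K$, restarts $x_a$ with value $c'$.

All inputs have output $0$. The machine is timer live: after a strict and transparent schedule, waiting lets every running timer expire.

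**Lemma 4.1.** *After loading, the future of a trace of $\mathcal U$ determines the suprema of $e_b-e_a$ and $e_a-t$ over its zone, for all $a\ne b$.*

*Proof.* Outputs identify the expiring timers, whichever bijection is applied to the future. Consider continuations consisting of $\mathit{mode}_1$ and then timeouts only. The $i$-th timeout of $x_a$ occurs at $e_a+i-1$. So, for $i,j\ge1$, some such continuation contains $i$ outputs $a$ and fewer than $j$ outputs $b$ iff $\sup(e_b-e_a)>i-j$. For "only if", use a strict schedule. For "if", use a point of the open zone with no integer difference of coordinates. These tests determine the integer $\sup(e_b-e_a)$.

Likewise, after $\mathit{mode}_1\,\mathit{set}_{b,1}$, waiting can produce $i\ge1$ outputs $b$ before any output $a$ iff $\sup(e_a-t)>i$. This determines the positive integer $\sup(e_a-t)$. □

**Lemma 4.2.** $\mathit{index}(\mathcal U)\ge\kappa L^{r(r-1)}$.

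*Proof.* Choose $c\in K$ and integers $u_{ab}\in(L,2L]$ for all $a\ne b$. We construct a run whose future determines these choices.

We describe the run by a reference timetable. Put a *mark* at time $5Li$ for each $i\ge1$, and assign it to the timer $x_a$ with $a\equiv i\pmod r$. Loading takes place at the first $r$ marks. Afterwards each timer expires at each of its own marks. In addition, each timer makes one *walk* from one of its marks to its next one. The walks take place after loading, in disjoint time intervals.

During its walk, $x_a$ takes steps of length $1$ until it is $u_{ab}$ before the next mark, which belongs to some $x_b$. It then takes a step of length $4L$, and resumes unit steps. It lands $4L-u_{ab}\in[2L,3L)$ after that mark. The next long step begins at least $3L$ after that mark, so the walk is well defined. After passing all other timers, $x_a$ reaches its own mark by unit steps. Mode inputs are inserted between timeouts as needed.

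After the walks, we stop at a mark $T$ of $x_r$, where $x_r$ is restarted with value $1$. The deadline of $x_a$ is then $T+5La$ for $a<r$.

Apart from the mode inputs, every schedule of this run shifts all events of $x_a$ by some real $p_a$. Suppose an event of $x_a$ is directly followed, at reference distance $g$, by an event or final deadline of another timer $x_b$. Then strictness requires $p_a-p_b<g$, and these are all the constraints. Each long step contributes $g=u_{ab}$. All other distances are at least $2L$. The strict schedules are therefore given exactly by
$$p_a-p_b<u_{ab}\qquad(a\ne b).$$
Each bound is the supremum of its difference. Indeed, for fixed $a$ and small $\varepsilon>0$, the point with $p_a=0$ and $p_b=\varepsilon-u_{ab}$ for $b\ne a$ satisfies all constraints.

Finally append $\mathit{set}_{r,c}$. Its time ranges over $(T+p_r,T+p_r+1)$, since the other deadlines exceed $T+p_r+3L$. In the resulting zone $\sup(e_r-t)=c$ and, for distinct $a,b<r$,
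$$\begin{aligned}
\sup(e_a-e_b)&=5L(a-b)+u_{ab},\\
\sup(e_a-e_r)&=5La-c+u_{ar},\\
\sup(e_r-e_b)&=c-5Lb+u_{rb}+1.
\end{aligned}$$
By Lemma 4.1, different choices give inequivalent traces. □

### 4.2 Removing ghost timers

One additional input makes the removal of ghosts as expensive as canonization.

**Lemma 4.3.** *For each MMT $\mathcal M$ with $n$ states there is an MMT $\mathcal M'$ with $2n+1$ states, and the same timers and values, such that $\mathit{live}(\mathcal M')\ge\mathit{index}(\mathcal M)$.*

*Proof.* Add an input $\mathit{halt}$ that leads from each state $q$ to a copy of $q$, keeping all timers. In a copy, inputs are ignored and every timeout leads to a sink without timers. For each trace $\tau$ of $\mathcal M$ we then have:

(∗) a timer can expire directly after $\tau$ iff it is live after $\tau\,\mathit{halt}$.

Let $\mathcal N$ be timer live and timed equivalent to $\mathcal M'$. By Lemma 2.3 it has the same traces, so after each trace it holds exactly the live timers. Suppose two traces $\tau,\tau'$ of $\mathcal M$ lead $\mathcal N$ to the same state. We claim that the same halt-free sequences of transitions are feasible after both.

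Otherwise take a shortest sequence that is feasible after only one of them, say $\tau$. Inputs are always feasible, so it has the form $v\,to[x]$, with $v$ feasible after both. By (∗) for $\tau v$, the halt transition of $\mathcal N$ after $v$ keeps the timer named $x$. The same transition is taken after $\tau'v$. Since $\mathcal N$ is timer live, the timer it keeps is live there too. By (∗), $to[x]$ is feasible after $\tau'v$, a contradiction.

Thus the names in $\mathcal N$ give a bijection under which $\tau$ and $\tau'$ have the same future in $\mathcal M$. □

**Theorem 4.4.** *Fix $r\ge2$, and let $n\ge2r+7$, $C\ge5r$ and $3\le\kappa\le C$. Over MMTs with $r$ timers, at most $n$ states, and at most $\kappa$ distinct timer values bounded by $C$, the maxima of $\mathit{index}$ and of $\mathit{live}$ are both $\Theta(n\kappa C^{r(r-1)})$.*

*Proof.* The upper bounds are Theorem 3.3. For the lower bounds, give $\mathcal U$ a counter modulo $j=\lfloor(n-1)/(2r+6)\rfloor$, and a new input that increments the counter and outputs it. This machine has $j(r+3)$ states, and its index is at least $j\kappa L^{r(r-1)}$. Now apply Lemma 4.3. □

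## 5 From programs to timers

Theorem 4.4 does not constrain a learner that may submit arbitrary MMTs. To do so, we need more elaborate targets, which we describe as programs.

A *program* over real variables $\xi_1,\dots,\xi_k$ is a finite rooted acyclic graph. A node is final, or reads a bit and branches on it, or has one successor and carries an instruction
$$\textbf{choose }\xi_a,\qquad \xi_a\mathrel{+}=c,\qquad\text{or}\qquad\textbf{assume }\xi_a<\xi_b+c,$$
where $a\ne b$ and $c$ is an integer. An *execution* of a path from the root selects initial values, and a new value at each **choose**, so that all assumptions hold. It is *$B$-bounded* if all values stay in $[-B,B]$.

Let $B$ be a positive integer that bounds the absolute values of all constants. Put $G=10B$ and $P=(k+1)G$. We translate the program into a renaming-free MMT with inputs $0,1$ and a single output. We list its *expected* events. Every other event leads to a sink without timers.

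First, $k$ inputs $0$ start $x_1,\dots,x_k$ with value $P$. A read node expects one input. An instruction is carried out by a *lap*: the timers $x_1,\dots,x_k$ expire in this order and are restarted with value $P$, with the following exceptions.

- For $\xi_a\mathrel{+}=c$, timer $x_a$ is restarted with $P+c$.
- For **choose** $\xi_a$, the timeout of $x_a$ starts nothing. It is followed by an input $0$, which starts $x_a$ with $P-G/2$.
- For **assume** $\xi_a<\xi_b+c$, timer $x_a$ is restarted with $P-aG$ and $x_b$ with $P-bG+c$. The lap ends with two additional events: $to[x_a]$, restarting $x_a$ with $aG$, and then $to[x_b]$, restarting $x_b$ with $bG-c$.

All values lie between $1$ and $P+B$. Each node contributes $O(k)$ states, and each path has one expected run.

**Lemma 5.1.** *If the expected run of a path is feasible, the path has an execution. If the path has a $B$-bounded execution, its expected run is feasible.*

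*Proof.* We relate schedules and executions by requiring that, after $\ell$ laps,
$$\text{deadline of }x_a=(\ell+1)P+aG+\xi_a.$$
Given a schedule, this defines the variables. An addition changes them as prescribed, and **choose** $\xi_a$ changes only $\xi_a$. An assumption changes nothing. If it is lap $\ell+1$, its last two events occur at $(\ell+2)P+\xi_a$ and $(\ell+2)P+\xi_b+c$. Their order gives the assumed inequality.

Conversely, a $B$-bounded execution determines times for all events except reads. Each event and each final deadline is within $2B$ of a nominal time, obtained by setting all variables and program constants to zero. In the expected order, the nominal times increase by at least $G/2=5B$ at each step. The only exception is the pair that ends an assumption lap, and the assumed inequality orders that pair correctly. Inserting the reads between laps gives a schedule. □

## 6 A lower bound for learning

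Fix $r\ge9$ and $h,m\ge1$. Put
$$s=r-6,\qquad L=2^h,\qquad R=ms^2h,\qquad B=sL.$$
The vectors in $\{0,\dots,L-1\}^{s-1}$ have at most $sL$ different sums. So some number $T$ is the sum of at least $L^{s-2}/s$ of them. A *table* is a family $u=(u_{ab})$ of numbers in $\{0,\dots,L-1\}$, indexed by distinct $a,b\in\{1,\dots,s\}$, in which every row has sum $T$. There are at least $L^{s(s-2)}/s^s$ tables.

### 6.1 The program

We use the $r-1$ variables $\xi_1,\dots,\xi_s,\eta,\sigma,\omega,\alpha,\beta$. A number is read as $h$ bits. It is added to or subtracted from a variable bit by bit, so the control need not store it. Let **check** abbreviate
$$\sigma\mathrel{-}=T;\quad\textbf{assume }\omega<\sigma<\omega+1.$$
The program first assumes $\omega<\sigma<\omega+1$. It then performs $R$ rounds of the following form.

```
write:  choose ξ_1, ..., ξ_s
        for each a:
            for each b ≠ a:
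                choose η;  assume ξ_a < η
                read u_ab, performing η -= u_ab and σ += u_ab
                assume η < ξ_b + L
            check

ask:    read a pair (a,d) with a ≠ d
        assume ω < ξ_a
        for each b ≠ a:
            choose η;  assume ξ_b < η
            read v_b, performing η += v_b and σ += v_b
            assume η < α - L
            if b = d:  assume η < β - L - 1
        check
```

Loops are unrolled, and the pair is read by a binary tree with one leaf per pair. After the last round, one more bit selects *ending A*, which assumes $\alpha<\omega+1$, or *ending B*, which assumes $\beta<\omega+1$. The program has $O(Rs^3h)$ nodes, and its paths have length $O(Rs^2h)$.

Consider a round in which $u$ is a table and $v$ has sum $T$. It has *type A* if $v$ equals row $a$ of $u$, and *type B* if $v_d<u_{ad}$.

**Lemma 6.1.** *A path with ending A has an execution iff all its rounds have type A, and likewise for B. In both cases the execution can be chosen $B$-bounded.*

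*Proof.* Take an execution. The difference $\sigma-\omega$ changes only by integers, and lies in $(0,1)$ initially and after each check. So all checked sums equal $T$. Writing gives
$$\xi_{a'}<\xi_b+L+u_{a'b}\qquad(a'\ne b).\tag{1}$$
Asking about $(a,d)$ gives
$$\omega<\xi_a,\qquad \xi_b+v_b+L<\alpha\quad(b\ne a),\qquad \xi_d+v_d+L+1<\beta.\tag{2}$$
Together these imply $\alpha-\omega>v_b-u_{ab}$ and $\beta-\omega>v_d-u_{ad}+1$. The variables $\omega,\alpha,\beta$ never change. Thus ending A forces $v_b\le u_{ab}$ for all $b\ne a$ in every round, and equality follows because the sums agree. Ending B forces $v_d<u_{ad}$ in every round.

Conversely, start with $\omega=0$ and $\sigma=\frac12$. Let $(\alpha,\beta)$ be $(\frac12,L+1)$ for ending A and $(L+1,\frac12)$ for ending B. In a round that will ask about row $a$, choose
$$\xi_a=\tfrac18,\qquad \xi_b=\tfrac14-L-u_{ab}\quad(b\ne a).$$
For $a'=a$, inequality (1) reads $\frac18<\frac14$. For $a'\ne a$, it holds because $\xi_{a'}-\xi_b<L$. Since $\xi_b+v_b+L=\frac14+v_b-u_{ab}$, the type of the round gives (2). Choose each $\eta$ slightly above its lower bound. Then $\sigma$ stays in $[0,sL]$, and all other values stay in $[-3L,3L]$. □

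### 6.2 The targets

A *secret* $\theta$ consists of a password in $\{0,1\}^R$ and, for each round $j$, a pair $a_j\ne d_j$ and a bit position $i_j$. A random secret has independent and uniform components. We obtain $\mathcal M_\theta$ from the translation of Section 5 by three additions. For each timer name $x$, let $W_x$ be a *waiting state* in which only $x$ runs, inputs are ignored, and the timeout leads to the sink. All transitions have the same output.

*Flag.* In round $j$, the machine remembers bit $i_j$ of $u_{a_jd_j}$. If the round asks about $(a_j,d_j)$ and bit $i_j$ of $v_{d_j}$ is different, it raises a flag, which stays raised. This multiplies the number of states by at most four.

*Commitment.* After the last round and before the choice of ending, the machine expects an extra input $0$. This starts an $r$-th timer $z$, with value $D=2(P+B)$ if the flag is down and $D+1$ if it is raised. The last event of either ending leads to $W_z$.

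*Password.* There is an input $\#_x$ for each timer name $x$. In every non-waiting state where $x$ is active, it begins a password attempt, abandoning any current attempt. An attempt reads $R$ bits without touching the timers. After the last bit, the machine enters $W_x$ if the bits form the password, and the sink otherwise. A timeout during an attempt leads to the sink, as do all unspecified events.

Inputs are always feasible, so the password lets any running timer expire. Hence $\mathcal M_\theta$ is timer live. Only $O(r)$ different sets of active timers occur, so attempts need $O(r^2R)$ states. In total there are $O(mr^6h^2)$ states, and all values are at most $D+1\le20r^22^h$.

Whenever $z$ runs outside a waiting state, $x_1$ runs too, and it has been restarted at most once since the commitment. Its deadline is at most $2P+B<D$ after the commitment. Therefore:

(†) outside waiting states, $z$ never has the earliest deadline, and its value does not affect which events are possible.

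In particular, Lemma 5.1 still applies.

We also define a large *reference machine* $\mathcal M_*$, which is not a target. It differs from $\mathcal M_\theta$ in two ways. It remembers the whole table of each round, and raises the flag whenever $v_d\ne u_{ad}$. It also enters the sink after every completed password attempt.

**Lemma 6.2.** *Let $w$ be a timed word of $\mathcal M_*$. With probability at least $1-2^{-m}$ over $\theta$, it is a timed word of $\mathcal M_\theta$ and has the same one-event extensions in both machines.*

*Proof.* Each state has at most one timeout transition that avoids the sink. So the runs of $\mathcal M_*$ that produce prefixes of $w$ agree until they enter the sink. Together they complete at most one password attempt, and follow at most one program path into $W_z$. The attempt matches the secret with probability at most $2^{-R}$.

If a path reaches $W_z$, then by Lemmas 5.1 and 6.1 all its rounds have type A or all have type B. In the first case neither machine raises its flag. In the second case $\mathcal M_*$ does, and each round independently makes $\mathcal M_\theta$ do so with probability at least $1/(s^2h)$. The flags thus differ with probability at most $e^{-R/(s^2h)}=e^{-m}$.

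We have $e^{-m}+2^{-R}\le2^{-m}$. Exclude both exceptional cases. By (†) and induction along $w$, the two machines then have corresponding runs, with the same earliest deadline after each event. There is only one output, so this deadline determines the possible next events. □

### 6.3 Small hypotheses fail

A *complete run* of $\mathcal M_*$ is the expected run of a path with an ending, followed by $to[z]$. Let $\lambda=O(mr^5h^2)$ be the largest number of events in a complete run, and put
$$N=\frac{2^{h(r-6)(r-8)}}{(r\lambda)^r}.$$

**Lemma 6.3.** *Every MMT $\mathcal H$ with fewer than $N$ states lacks the trace of some feasible complete run of $\mathcal M_*$.*

*Proof.* Suppose $\mathcal H$ has all these traces. By Lemmas 5.1 and 6.1, they include every sequence of $R$ rounds of type A with ending A, and likewise for B.

Consider a prefix of such a trace that ends just before or after the write or ask part of a round. The $r-1$ program timers running at that point expire in the next lap, so $\mathcal H$ holds them too. The *snapshot* of the prefix is the state of $\mathcal H$ together with its names for these timers. Each event starts at most one timer, so this state has at most $\lambda$ names. The number of snapshots is therefore less than $N\lambda^{r-1}$, which is less than the number of tables.

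Suppose two prefixes with the same snapshot are continued by the same expected events. Then $\mathcal H$ takes the same transitions, and the resulting snapshots agree. Indeed, each timeout concerns either a timer named in the snapshot or the unique timer started by an earlier event of the continuation.

We construct sequences $A_j$ and $B_j$ of $j$ rounds, of types A and B respectively, with equal snapshots. Both are empty for $j=0$. Given $A_j$ and $B_j$ with $j<R$, extend $A_j$ by writing each possible table. Each result is a prefix of a sequence of rounds of type A. Two distinct tables $u,u'$ give the same snapshot. Their row sums agree, so $u_{ad}<u'_{ad}$ for some $(a,d)$. Let $v$ be row $a$ of $u$, and put
$$A_{j+1}=A_j\ \mathit{write}(u)\ \mathit{ask}(a,d,v),\qquad B_{j+1}=B_j\ \mathit{write}(u')\ \mathit{ask}(a,d,v).$$
The new rounds have types A and B, and repeating them completes both sequences to $R$ rounds. The prefixes $B_j\,\mathit{write}(u')$, $A_j\,\mathit{write}(u')$ and $A_j\,\mathit{write}(u)$ have the same snapshot. Hence so do $A_{j+1}$ and $B_{j+1}$.

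After $A_R$ and $B_R$, the commitment input therefore takes the same transition of $\mathcal H$. In the complete trace with ending A, this event starts a timer with value $D$. In the one with ending B, it starts a timer with value $D+1$. One transition cannot do both. □

We can now prove our main result.

**Theorem 6.4.** *Let $r\ge9$ and $h,m\ge1$. There is a family of timer live, renaming-free MMTs with $r$ timers, $r+2$ inputs, one output, $O(mr^6h^2)$ states and values at most $20r^22^h$, and a teacher for it, with the following property. For every learner, possibly randomized, there is a target on which, with probability at least $1/2$, the learner*

- *asks more than $2^{m-1}$ queries, or*
- *submits an MMT with at least $2^{h(r-6)(r-8)}/(r\lambda)^r$ states,*

*and until then receives only counterexamples with at most $\lambda=O(mr^5h^2)$ events.*

*Proof.* The family consists of the machines $\mathcal M_\theta$. We fix *reference answers* that do not depend on $\theta$. For a membership query, take a correct answer for $\mathcal M_*$. For a hypothesis with fewer than $N$ states, take the timed word of a transparent schedule of the run given by Lemma 6.3. By Lemma 2.3, this is not a timed word of the hypothesis.

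By Lemma 6.2, each reference answer is correct for a random $\mathcal M_\theta$ with probability at least $1-2^{-m}$. The teacher gives the reference answer whenever there is one and it is correct. Otherwise it gives any correct answer.

Fix the learner's random choices. Feed it reference answers until it has received $2^{m-1}$ of them or submits a hypothesis with at least $N$ states. This dialogue does not depend on $\theta$, and contains no *yes*. By the union bound, it is the beginning of the real dialogue with probability at least $1/2$. Averaging over the learner's choices gives the required target. □

The reference counterexamples are transparent timed words of the target, as [9] requires. They also need little precision. Replacing their fractional parts, in order, by $1/(\lambda+1),2/(\lambda+1),\dots$ preserves all constraints.

To obtain time bounds, we assume that hypotheses are written explicitly. Thus each query, and each state of a hypothesis, costs at least one step.

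**Corollary 6.5.** *For every learner with explicitly written MMT hypotheses, the following hold on suitable timer live targets, with probability at least $1/2$.*

1. *Fix $r\ge9$ and let $C$ be large. On a target with $r$ timers, $O(\log^4C)$ states and values at most $C$, the learner asks $C^{\Omega(\log C)}$ queries or submits a hypothesis with at least $C^{(r-6)(r-8)-o(1)}$ states. Its running time is at least $C^{(r-6)(r-8)-o(1)}$.*
2. *Let $r$ be large. On a target with $r$ timers, $O(r^8)$ states and values $O(r^2)$, its running time is at least $2^{r^2-O(r\log r)}$.*

*Proof.* For (1), take $h=\lfloor\log_2(C/(20r^2))\rfloor$ and $m=h^2$. For (2), take $h=1$ and $m=r^2+1$. □

The targets in (2) have region automata with $2^{O(r\log r)}$ states. So no such learner runs in time polynomial in the size of the region automaton and the counterexamples.

## 7 Conclusions and Future Work

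For every fixed $r\ge2$ and at least three timer values, we have determined the worst-case cost of canonization and of ghost elimination up to a constant factor. We have also shown that non-canonical MMT hypotheses cannot remove the quadratic exponent. A learner with a number of queries polynomial in $n$ and $C$ needs hypotheses with $C^{r^2-O(r)}$ states, while the canonical form never exceeds $O(nC^{r^2-r+1})$.

Our learning bound starts at nine timers, and its exponent is $13r-47$ below that of the upper bound. The exact exponent for general learners remains open. The bound concerns queries and hypothesis size together, and does not limit the number of queries alone.

Our proofs use the semantics of [9], in which delays are positive. Lemma 6.3 also relies on two features of the hypothesis language: a transition starts at most one timer, and all timeouts are observable. It would be interesting to know whether hypotheses with silent timeouts allow MMTs to be learned in time polynomial in the size of the region automaton.
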